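# Exact Thresholds for Consistency of Bayes Factors with Exchangeable Priors as Model Dimension Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger, Ghosh and Mukhopadhyay (2003) studied the test that $p$ normal means, with known variance, are all zero. They proved that fully supported scale mixtures of normal priors give consistent Bayes factors when the average squared mean stays away from zero. We measure the signal instead by $H_p$, which is $p$ times the squared Hellinger distance between the null density and the symmetrized average density of the observations. Let $\rho_p=(2\log p)^{1/4}(\log\log p)^{1/2}/(4\sqrt\kappa)$, where $\kappa\approx2.936$ is an explicit constant. We construct an exchangeable prior, not depending on $p$, whose Bayes factor retains the earlier consistency properties, diverges in probability whenever $\liminf H_p/\rho_p>1$, and diverges almost surely whenever $\liminf H_p/\rho_p>2$. Both thresholds are exact. For no exchangeable prior on the infinite sequence of means that is consistent under the null can either strict inequality be replaced by a weak one.

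## 1 Introduction

Stone (1979) exhibited a one-way layout, with a growing number of groups, in which BIC selects the wrong model. Berger, Ghosh and Mukhopadhyay (2003) showed that Bayes factors need not share this defect if the alternative is well separated from the null. Our aim is to find how much separation is needed.

The observations are

$$y_{ij}=\mu_i+\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r,$$

with iid $N(0,1)$ errors, $r$ fixed and $p\to\infty$. The models are $M_1:\mu=0$ and $M_2:\mu\in\mathbb R^p$. Put $\theta_i=\sqrt r\mu_i$ and $X_i=\sqrt r\,\bar y_i\sim N(\theta_i,1)$. By a *prior* we mean a probability distribution $\pi$ for the infinite sequence $\theta$. Its Bayes factor of $M_2$ to $M_1$ is

$$BF_p=\int\exp\Big\{\sum_{i\le p}(\theta_iX_i-\theta_i^2/2)\Big\}\,\pi(d\theta).$$

It is *consistent under $M_1$* if $BF_p\to0$ in $P_0$-probability. It is *consistent at $\theta$* if $BF_p\to\infty$ in $P_\theta$-probability, and *strongly consistent at $\theta$* if the divergence is almost sure.

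Let $\pi_g$ be the exchangeable prior under which $t$ has density $g$ and, given $t$, the $\mu_i$ are iid $N(0,1/t)$. Theorem 3.1 of Berger, Ghosh and Mukhopadhyay states that, if $g$ has support $(0,\infty)$, the Bayes factor is consistent under $M_1$ and at every sequence with

$$\tau^2=\liminf_{p\to\infty}\frac1p\sum_{i\le p}\mu_i^2>0. \tag{1}$$

Their proof gives strong consistency under (1). Chakrabarti and Ghosh (2006) extended the accompanying approximations to exponential families. Moreno, Girón and Casella (2010) and Wang and Maruyama (2016) found consistency regions for intrinsic priors and mixtures of $g$-priors, again in terms of a quadratic distance.

Much weaker signals can be detected. Ingster (1997) and Donoho and Jin (2004) found the detection boundary for sparse means of a common size, and Walther (2013) attained it with an average likelihood ratio. Ingster (2001) studied the iterated logarithm losses caused by adaptation over parametrized families of alternatives. For general sparse mixtures, Cai and Wu (2014) used the Hellinger distance to locate the boundary on the scale of powers of $p$, and showed that higher criticism attains it. Ditzhaus and Janssen (2018) examined behavior on such boundaries. Here the configuration of the means is arbitrary, and we determine the Hellinger separation that a single exchangeable prior requires, including the constant, for both modes of consistency.

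Several ingredients come from earlier work. The near independence of the scores of distant mixture components is due to Hartigan (1985); see also Bickel and Chernoff (1993). Sparse least favorable priors, selected through an extremal problem, are central to Ingster and Suslina (2003). The iterated logarithm cost of covering all sample sizes, and the weights that achieve it, go back to Farrell (1964) and Robbins (1970).

Section 2 defines the measure of signal and the prior. Section 3 states the two thresholds, and Section 4 gives the approximation on which they rest. Section 5 discusses the scope of the results. The longer proofs are in Section 6.

## 2 Signal Strength and the Prior

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For scalar $t$, the symbols $P_t$ and $E_t$ refer to one observation $X\sim N(t,1)$. The likelihood ratio of $\frac12N(t,1)+\frac12N(-t,1)$ to $N(0,1)$ is

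$$\ell_t(x)=e^{-t^2/2}\cosh(tx).$$

Define

$$H_p=p\,E_0\big(\bar\ell^{\,1/2}-1\big)^2,\qquad \bar\ell=\frac1p\sum_{i\le p}\ell_{\theta_i}.$$

Like $\tau^2$, this depends only on the magnitudes of the means. If the observations were iid with the known density $\bar\ell\phi$, they could be told from the null with vanishing error probabilities exactly when $H_p\to\infty$.

We often use that $\ell_t(x)$ is nondecreasing in $|x|$ and that $|X|$ is stochastically increasing in $|t|$.

**Lemma 2.1** *$H_p$ is nondecreasing in each $|\theta_i|$, and it does not increase when zero means are appended.*

**Proof:** We have $H_p=2p(1-E_0\bar\ell^{1/2})$. Let $\bar\ell_*$ correspond to larger magnitudes. By concavity,
$$E_0\bar\ell_*^{1/2}-E_0\bar\ell^{1/2}\le\tfrac12E_0[(\bar\ell_*-\bar\ell)\bar\ell^{-1/2}],$$
and the right side is nonpositive because $\bar\ell^{-1/2}$ is nonincreasing in $|x|$. The second claim holds because $(\sqrt{1+y}-1)^2$ is convex and vanishes at $y=0$. □

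Put $k(u)=e^{-u^2/2}$ and

$$\Psi(v)=\int_{\mathbb R}(e^{vk(u)}-1)\,du=\sqrt{2\pi}\sum_{j\ge1}\frac{v^j}{j!\sqrt j},\qquad \kappa=\min_{v>0}\frac{\Psi(v)}{v^2}.$$

Let $a>0$ be such that the minimum is attained at $v=a^2$. Numerically, $a^2\approx2.00$ and $\kappa\approx2.936$. The quantity that takes the place of $\tau^2$ is

$$\xi=\liminf_{p\to\infty}\frac{H_p}{\rho_p},\qquad \rho_p=\frac{(2\log p)^{1/4}(\log\log p)^{1/2}}{4\sqrt\kappa}.$$

The prior is assembled from components, each designed for dimensions near a large integer $n$. Define $T$ by $n\Phi(-T)=1$, so that

$$e^{T^2/2}\asymp n/T,\qquad T\sim\sqrt{2\log n}, \tag{2}$$

and set

$$\lambda=\sqrt{\log\log n},\qquad \Delta=T^{1/3},\qquad \Lambda=T^{2/5},\qquad \mathcal K=[\Delta,\,T/2-\Delta].$$

Each component selects a distribution $G$ on $[0,\infty)$, draws the $|\theta_i|$ independently from $G$, and attaches independent fair signs. Any mass of $G$ not specified below is placed at zero.

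*One-point priors.* Let $N(t)=e^{t^2/2}\Phi(T-2t)^{1/2}$ and $\omega_t=n^{-1/2}/N(t)$. The prior $S_{n,t}$ takes $G\{t\}=\lambda\omega_t$. It is used for the *inner points* $t=1,\dots,\lfloor T/2\rfloor$ and the *outer points* $t=T/2+2^j$, where $j\ge0$ is an integer and $2^j\le T/4$.

*Many-point priors.* Fix $\gamma>0$ and $h\in\{1,\dots,\lfloor\lambda\rfloor\}$. Let $I_1,\dots,I_J$ be those of the intervals $h\Delta+j(\Lambda+\Delta)+[0,\Lambda]$, $j\in\mathbb Z$, that lie in $\mathcal K$. Put

$$w_t=\sqrt{2/n}\;e^{-t^2/2},\qquad \eta_\gamma=\frac{2\gamma\lambda}{a^2\sqrt{\kappa T}},\qquad q=\eta_\gamma\Lambda.$$

Under $\Pi_{n,\gamma,h}$ the intervals are independently *active* with probability $q$. In each active interval a point $t$ is drawn uniformly and given mass $G\{t\}=aw_t$. Note that

$$J\Lambda\sim\frac T2,\qquad \rho_n\sim\frac{\lambda\sqrt T}{4\sqrt\kappa},\qquad \frac T2\,\eta_\gamma\eta_{\gamma'}\Psi(a^2)=2\gamma\gamma'\lambda^2. \tag{3}$$

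*The mixture.* Draw an integer $m$, above a fixed large value, with probability proportional to $1/(m\log^2m)$, and take $n=n_m=\lfloor e^{m/\log m}\rfloor$. With probability $\frac12$ use $S_{n,t}$, with $t$ uniform over the inner and outer points. Otherwise use $\Pi_{n,1,h}$, with $h$ uniform. Let $\pi_1$ be this mixture conditioned on $G\ne\delta_0$. It is exchangeable and does not depend on $p$.

## 3 Consistency and Inconsistency under Exchangeable Priors

Giving any positive weight to $\pi_1$ preserves what is known for $\pi_g$ and extends consistency to signals of size $\rho_p$. The proof is in Section 6.2.

**Theorem 3.1** *Let $g$ have support $(0,\infty)$, let $0<\alpha<1$, and use the prior $(1-\alpha)\pi_g+\alpha\pi_1$.*

*(i) Under $M_1$, $BF_p\to0$ almost surely.*

*(ii) The Bayes factor is consistent at every sequence with $\xi>1$.*

*(iii) It is strongly consistent at every sequence with $\xi>2$ or $\tau^2>0$.*

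*Moreover, for fixed $b>1$ and $0<\delta<b-1$,*

$$\sup_{\theta:\,H_p\ge b\rho_p}P_\theta\{BF_p\le(\log p)^\delta\}\le(\log p)^{-(b-1-\delta)^2+o(1)}. \tag{4}$$

Since (4) is uniform, part (ii) also holds when the means change with $p$.

No prior $\pi_g$ has property (ii) by itself. Take $\theta_i=2\sqrt{\log i}$ when $i$ is a perfect cube, and $\theta_i=0$ otherwise. The event $\{|X|>\sqrt{2\log p}\}$ shows that $H_p$ is at least of order $p^{1/3}$, so $\xi=\infty$. However, $v_p=\sum_{i\le p}\theta_i^2=o(\sqrt p)$. The Bayes factor of $\pi_g$ is a function of $\sum X_i^2$, whose law is the same as for iid means $\pm\sqrt{v_p/p}$. The likelihood ratio of that alternative has null second moment $\cosh^p(v_p/p)\to1$. Hence this Bayes factor tends to zero in probability, as it does under $M_1$.

The next theorem, proved in Section 6.3, shows that the constants 1 and 2 do not come from our choice of prior.

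**Theorem 3.2** *Consider any exchangeable prior on the infinite sequence of means whose Bayes factor is consistent under $M_1$.*

*(i) There is a fixed sequence with $\xi\ge1$ at which the Bayes factor is not consistent.*

*(ii) There is a fixed sequence with $\xi\ge2$ at which it is not strongly consistent.*

## 4 A Product Approximation to the Bayes Factor

Both theorems depend on the behavior of the many-point priors. For $\theta\in\mathbb R^n$ define

$$\nu=\sum_{\theta_i\ne0}\frac{\delta_{|\theta_i|}}{n\,w_{|\theta_i|}},\qquad f(t)=\int k(t-s)\,\nu(ds),\qquad \|\nu\|^2=\int f\,d\nu .$$

Given a constant $C_0$, call $\theta$ *regular* if $\nu$ is supported in $\mathcal K$ and gives mass at most $C_0\lambda$ to every interval of length one. The zero vector is regular. For regular $\theta$ and large $n$,

$$\nu(\mathbb R)\le T^2,\qquad \sup f=O(\lambda),\qquad \sup e^{af}=T^{o(1)}. \tag{5}$$

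**Theorem 4.1** *Fix $C_0,\gamma>0$, and let $B$ be the Bayes factor of $\Pi_{n,\gamma,h}$ based on $X_1,\dots,X_n$. For large $n$ there are an event $\Omega$ and a positive statistic $\tilde B$, a product with one factor for each $I_j$, such that $|\log B-\log\tilde B|\le1$ on $\Omega$. Uniformly over $h$ and regular $\theta$, we have $P_\theta(\Omega^c)\le\exp(-T^{2/3}/5)$ and, for each fixed $\beta\in(-\infty,0)\cup(1,2]$,*

$$\log E_\theta\tilde B^\beta\le\{\beta+o(1)\}D+\{\beta(\beta-1)+o(1)\}\gamma^2\lambda^2, \tag{6}$$

*where $D=\eta_\gamma\int_{\cup_jI_j}(e^{af(t)}-1)\,dt$.*

The proof is in Section 6.1. The drift $D$ is related to the size of the signal by the following inequality. Equality holds for a single atom of mass $a$, which is why the same priors serve in both Theorem 3.1 and Theorem 3.2.

**Lemma 4.1** *For every finite positive measure $\nu$, with $f$ and $\|\nu\|$ as above,*

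$$\int_{\mathbb R}(e^{af(t)}-1)\,dt\ge\kappa a^2\|\nu\|^2 .$$

**Proof:** Since $f(s+u)=k(u)\int k(s-t)e^{u(t-s)}\nu(dt)$, the Cauchy–Schwarz inequality gives $f(s+u)f(s-u)\ge k(u)^2f(s)^2$. For each integer $j\ge1$ it follows that

$$\int f^j\,dt=\iint k(u)\,\frac{f(s+u)^{j-1}+f(s-u)^{j-1}}2\,du\,\nu(ds)\ge\int k^j\,du\int f^{j-1}d\nu .$$

Multiply by $a^j/j!$ and sum over $j$. The right side becomes $\int\Psi(af)f^{-1}d\nu$, which is at least $\kappa a^2\int f\,d\nu$. □

## 5 Discussion

The form of the thresholds has a simple informal explanation. There are about $\sqrt{\log p}$ essentially different sizes that a nonzero mean can have, and ignorance of which are present produces the factor $(\log p)^{1/4}$. When $H_p=b\rho_p$, the log Bayes factor of the relevant component behaves, in the worst case, like a normal variable with mean $(2b-1)\lambda^2$ and variance $2\lambda^2$. A prior that serves every dimension pays a further $\lambda^2$, leaving the mean $2(b-1)\lambda^2$. This is positive when $b>1$. The resulting error probability is summable over geometrically spaced dimensions when $b>2$.

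The thresholds are exact as conditions on $H_p$ that must work for every configuration of means. Particular sequences with smaller $H_p$ can still be detected, such as those with a few enormous entries. Theorem 3.2 does not cover priors that are chosen afresh for each $p$, or that use the order of the groups. The variance has been taken as known. Finally, the error terms decay very slowly, so $\pi_1$ shows what is attainable in the limit and is not proposed as a default for moderate $p$.

## 6 Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may depend on the fixed parameters but not on $n$, $h$ or $\theta$. The Bayes factors of the components depend only on the $|X_i|$, so in Sections 6.1 and 6.2 we take $\theta_i\ge0$.

### 6.1 Error of the Product Approximation

**Proof of Theorem 4.1.**

*Part I: An envelope.* Put $U_t=w_t(\ell_t-1)$. From $E_0\ell_s\ell_t=\cosh(st)$ we obtain

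$$E_0U_t=0,\qquad nE_0U_sU_t=k(s-t)(1-e^{-st})^2. \tag{7}$$

Let

$$\varepsilon=e^{-\Delta^2/2},\qquad V(x)=\sqrt{2/n}\max_{0\le t\le T/2-\Delta}e^{t|x|-t^2}.$$

For $s,t\in\mathcal K$ we have $w_t\ell_t\le V$ and $w_t\le\varepsilon V$. Using the point $(s+t)/2$ in the maximum also gives $w_s\ell_s\,w_t\ell_t\le k(s-t)V^2$. Therefore

$$|U_t|\le V,\qquad |U_sU_t|\le\varepsilon V^2\quad\text{if }|s-t|\ge\Delta. \tag{8}$$

Direct calculation gives $nV(x)^2\phi(x)=2\phi\big((|x|-T+2\Delta)_+\big)$. By (2), $V\le\varepsilon$ on $[-T,T]$. Hence

$$nE_0V^2\le CT,\qquad nE_0[V^j;V>\varepsilon]\le2\varepsilon^{2+j}\quad(j=0,1,2). \tag{9}$$

For regular $\theta$ put $A=\int U_s\,\nu(ds)$. For even functions $F$, the definition of $\nu$ and (5) give

$$\sum_iE_{\theta_i}F=nE_0[(1+A)F],\qquad |A|\le T^2V,\qquad \sum_{\theta_i\ne0}\ell_{\theta_i}\le nT^2V. \tag{10}$$

*Part II: The product.* Let

$$\Omega=\Big\{\max_iV(X_i)\le\varepsilon,\ \ \sum_iV(X_i)^2\le\varepsilon^{-1/2}\Big\}.$$

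By (9), (10) and Markov's inequality, $P_\theta(\Omega^c)\le CT\varepsilon^{1/2}\le\exp(-T^{2/3}/5)$. Define $u_t=U_t1\{V\le\varepsilon\}$ and

$$L_t=\prod_{i\le n}\{1+au_t(X_i)\},\qquad \bar L_j=\frac1\Lambda\int_{I_j}L_t\,dt,\qquad \tilde B=\prod_{j\le J}(1-q+q\bar L_j).$$

Given the set $\mathcal S$ of points drawn by the prior, the likelihood ratio is $\prod_i\{1+a\sum_{t\in\mathcal S}U_t(X_i)\}$. There are at most $T$ points, and they are at least $\Delta$ apart. Where $V\le\varepsilon$, (8) gives

$$\Big|\log\Big(1+a\sum_{t\in\mathcal S}U_t\Big)-\sum_{t\in\mathcal S}\log(1+aU_t)\Big|\le C\sum_{s\ne t}|U_sU_t|\le CT^2\varepsilon V^2 .$$

On $\Omega$ the sum of these errors over $i$ is at most one. Averaging over $\mathcal S$ yields $|\log B-\log\tilde B|\le1$.

*Part III: Mixed moments.* Let $t_1,\dots,t_d\in\mathcal K$, with $d\le2T$ and repetitions allowed. We claim that

$$\log E_\theta\prod_lL_{t_l}=a\sum_lf(t_l)+a^2\sum_{l<l'}k(t_l-t_{l'})+O(T^C\varepsilon). \tag{11}$$

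Put $W=\prod_l(1+au_{t_l})-1$ and $x_i=E_{\theta_i}W$. The left side of (11) is $\sum_i\log(1+x_i)$. We have $|W|\le CT\min(V,\varepsilon)$ and

$$(1+A)W=a(1+A)\sum_lu_{t_l}+a^2\sum_{l<l'}u_{t_l}u_{t_{l'}}+O(T^4\varepsilon V^2).$$

Apply $nE_0$ to this identity. By (9), replacing each $u_t$ by $U_t$ costs $O(T^C\varepsilon)$. Then (7) and (10) show that $\sum_ix_i$ equals the right side of (11).

It remains to bound $\sum_ix_i^2$. If $\theta_i=0$, the same expansion without $A$ gives $|x_i|\le CT^3/n$. For the other indices, $|x_i|\le CT\varepsilon$, and the last bound in (10) gives $\sum_{\theta_i\ne0}|x_i|\le CT^3\,nE_0V^2\le CT^4$. Thus $\sum_ix_i^2=O(T^C\varepsilon)$, and (11) follows.

*Part IV: Powers.* For $y\ge-q$, Taylor's theorem gives

$$(1+y)^\beta\le1+\beta y+\beta'y^2,\qquad \beta'=\tfrac12\beta(\beta-1)(1-q)^{\beta-2}.$$

With $y=q(\bar L_j-1)$, write the right side as $c_0+c_1\bar L_j+c_2\bar L_j^2$. Here $c_0-1$, $c_1$ and $c_2$ are all $O(q)$. Put $m_{j0}=1$ and

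$$m_{j1}=\frac1\Lambda\int_{I_j}e^{af},\qquad m_{j2}=\frac1{\Lambda^2}\int_{I_j}\int_{I_j}e^{af(s)+af(t)+a^2k(s-t)}\,ds\,dt.$$

For points in different intervals, $k(s-t)\le\varepsilon$. So (11) implies, uniformly over $d_j\in\{0,1,2\}$,

$$E_\theta\prod_j\bar L_j^{d_j}=\{1+O(T^C\varepsilon)\}\prod_jm_{jd_j}.$$

Expanding the product of the quadratics gives

$$E_\theta\tilde B^\beta\le\prod_j\sum_{d=0}^2c_dm_{jd}+O(T^C\varepsilon)\prod_j\sum_{d=0}^2|c_d|m_{jd}.$$

By (5), every factor in either product is $1+O(qT^{o(1)})$. Since $q=T^{-1/10+o(1)}$ and $Jq=T^{1/2+o(1)}$, the logarithms of both products are at most $T^{1/2+o(1)}$ in absolute value. As $\varepsilon=\exp(-T^{2/3}/2)$, the second term is negligible relative to the first. Consequently

$$\log E_\theta\tilde B^\beta\le\beta q\sum_j(m_{j1}-1)+\beta'q^2\sum_j(m_{j2}-2m_{j1}+1)+o(1).$$

The first term is $\beta D$. For the second, the bound $2e^{af(s)+af(t)}\le e^{2af(s)}+e^{2af(t)}$ gives

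$$m_{j2}-2m_{j1}+1\le(m_{j1}-1)^2+\frac{\Psi(a^2)}{\Lambda^2}\int_{I_j}e^{2af}\le\frac{\Psi(a^2)}\Lambda+T^{o(1)}(m_{j1}-1).$$

By (3), the second term is therefore at most $\beta'\{2\gamma^2\lambda^2+qT^{o(1)}D\}$. This proves (6). □

### 6.2 Consistency Theorem

We first show that the one-point priors deal with every signal that is not essentially regular.

**Lemma 6.1** *For each $C_1>0$ there is a $C_0$ with the following property. Let $p\le n$ with $p/n\to1$, and let $\theta\in\mathbb R^n$ vanish after coordinate $p$. For large $n$, one of the following holds.*

*(a) For some $t$, the Bayes factor $B$ of $S_{n,t}$, based on $n$ observations, satisfies $E_\theta B^{-1}\le(\log n)^{-C_1}$.*

*(b) Setting to zero the entries outside $\mathcal K$ gives a regular vector, whose measure $\nu$ satisfies $\sqrt{H_p(\theta)}\le\{\frac12+o(1)\}\|\nu\|+o(\sqrt{\rho_n})$, uniformly in $\theta$.*

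**Proof:** *Part I: The one-point Bayes factors.* Since $N(t)^2=\int_{-\infty}^Te^{2tx-t^2}\phi(x)\,dx$, we have

$$E_0[\ell_t^2;|X|\le T]\le N(t)^2,\qquad N(t)\ge\Phi(T-t). \tag{12}$$

In particular, $\omega_t\le2/\sqrt n$ at inner and outer points. For $s,t\ge T/2$, Mills' ratio gives

$$e^{st}\Phi(T-s-t)\asymp\frac{\exp\{T^2/2-(T-s)^2/2-(T-t)^2/2\}}{1+s+t-T}. \tag{13}$$

Put $\psi_t(x)=\omega_t\ell_t(|x|\wedge T)$ and $z_t=\sum_i(E_{\theta_i}-E_0)\psi_t$. Every term of $z_t$ is nonnegative. By (2) and (13),

$$\psi_t(T)\le CT^{-1/2}\ \text{ at inner points},\qquad \psi_t(T)\asymp\Big(\frac{1+2t-T}T\Big)^{1/2}\ \text{ at outer points}.$$

Let $Y=\lambda(\psi_t-\omega_t)\ge-\frac12$, so that $B\ge\prod_i\{1+Y(X_i)\}$. Since $t\le3T/4$,

$$-E_0Y\le\lambda\omega_tP_t(|X|>T)\le C\lambda\psi_t(T)\phi(T)/T\le C\lambda/n .$$

By (12), $E_0Y^2\le C\lambda^2/n$. From $(1+Y)^{-1}\le1-Y+2Y^2$ we get $E_0(1+Y)^{-1}\le1+C\lambda^2/n$.

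The function $(1+Y)^{-1}+\lambda\psi_t/\{1+\lambda\psi_t(T)\}^2$ is nonincreasing in $|x|$, so its expectation is largest at mean zero. Hence

$$E_\theta B^{-1}\le\exp\Big\{C\lambda^2-\frac{\lambda z_t}{\{1+\lambda\psi_t(T)\}^2}\Big\}.$$

Thus (a) holds unless

$$z_t\le C\lambda\ \text{ at all inner points},\qquad z_t\le\lambda^4\ \text{ at all outer points}. \tag{14}$$

Assume (14) from now on.

*Part II: Consequences for the means.* We have $(E_s-E_0)\psi_t=\operatorname{Cov}_0(\psi_t,\ell_s)$. Write the covariance as half the expected product of the differences at two independent observations $X,X'$. That product is nonnegative. Restricting to $|X'|\le\frac12$ and $|X|\ge1$ gives

$$(E_s-E_0)\psi_t\ge c\,E_0\big[\{\psi_t(X)-\psi_t(\tfrac12)\}\{\ell_s(X)-\ell_s(\tfrac12)\};\,|X|\ge1\big]. \tag{15}$$

For $x\ge1$ we have $\ell_s(x)-\ell_s(\frac12)\ge c(s\wedge1)^2e^{sx-s^2/2}$. Also $\Phi(1-v)\le0.6\,\Phi(2-v)$ for $v\ge1$, by log-concavity. The range $1\le X\le T$ in (15) therefore yields

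$$(E_s-E_0)\psi_t\ge c\,\omega_t(s\wedge1)^2e^{st}\Phi(T-s-t). \tag{16}$$

Define

$$\nu'=\sum_{0<\theta_i\le T/2}\frac{(\theta_i\wedge1)^2}{nw_{\theta_i}}\,\delta_{\theta_i}.$$

Each $s\le T/2$ is within distance one of an inner point $t$, and for that point the right side of (16) is at least $c(s\wedge1)^2/(nw_s)$. By (14), $\nu'$ gives mass at most $C_0\lambda$ to each unit interval, for a suitable $C_0$. Its restriction to $\mathcal K$ is $\nu$, which proves regularity.

Next apply (15) at the largest outer point, where $\psi_t(T)\ge c$, and keep only $|X|>T$. Since $\ell_s(\frac12)\le1$, the right side is at least $c\{P_s(|X|>T)-2/n\}$. Hence

$$\sum_iP_{\theta_i}(|X|>T)\le C\lambda^4. \tag{17}$$

In particular, at most $C\lambda^4$ means exceed $T$. Each of them has $N(\theta_i)\le C\sqrt n$, by (2) and (13).

If $T/2<s\le T$, choose an outer point with $1+2t-T\asymp1+2s-T$. By (13), $e^{st}\Phi(T-s-t)\ge cN(s)N(t)$, so the right side of (16) is at least $cN(s)/\sqrt n$. There are $O(\lambda^2)$ outer points, and $N(s)\ge\frac12$ for $s\le T$. Combining these facts with (14),

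$$\sum_{\theta_i>T/2}\{N(\theta_i)+1\}\le C\lambda^6\sqrt n. \tag{18}$$

*Part III: The Hellinger distance.* Split $n^{-1}\sum_i(\ell_{\theta_i}-1)$ as $A_1+A_2+A_3$, according as $\theta_i$ lies in $\mathcal K$, in $[0,T/2]\setminus\mathcal K$, or above $T/2$. By (7), $nE_0A_1^2\le\|\nu\|^2$. Since

$$1-e^{-st}\le(s\wedge1)(t\wedge1)(1+|s-t|),$$

(7) also gives $nE_0A_2^2\le C\lambda\,\nu'(\mathcal K^c)\le C\lambda^2\Delta$. By (12), (17) and (18),

$$nE_0\min(A_3^2,|A_3|)\le nE_0[A_3^2;|X|\le T]+nE_0[|A_3|;|X|>T]\le C\lambda^{12}.$$

Each $A_j$ is bounded below by $-n^{-1}\sum_i(\theta_i\wedge1)^2\ge-T^2/\sqrt n$. Since $\bar\ell=1+(n/p)(A_1+A_2+A_3)$, it follows that

$$|\bar\ell^{1/2}-1|\le\{\tfrac12+o(1)\}(|A_1|+|A_2|)+C\min(|A_3|,|A_3|^{1/2}).$$

Now take $L^2(P_0)$ norms, and note that $\lambda^2\Delta+\lambda^{12}=o(\rho_n)$. □

**Proof of Theorem 3.1.**

*Case I: $M_1$ is true.* Under the marginal law induced by the prior, the $X_i$ are conditionally iid with second moment greater than one. By the strong law, this marginal law is singular with respect to $P_0$ on $\mathbb R^\infty$. Its likelihood ratio martingale $BF_p$ therefore tends to zero $P_0$-almost surely.

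*Case II: $M_2$ is true.* If $\tau^2>0$, strong consistency follows from that for $\pi_g$, quoted in Section 1. For the other claims, put $s=b-1-\delta$. We show that, uniformly over $n_{m-1}\le p\le n=n_m$ and $H_p\ge b\rho_p$,

$$P_\theta\Big\{\min_{p\le p'\le n}BF_{p'}\le(\log n)^\delta\Big\}\le(\log n)^{-s^2+o(1)}. \tag{19}$$

Since $n_{m-1}/n_m\to1$, this implies (4) and (ii). If $\xi>2$, choose $b<\xi$ and $\delta$ so that $s>1$, and take $p=n_{m-1}$. As $\log n_m=m^{1+o(1)}$, the bounds (19) are summable, and (iii) follows from the Borel–Cantelli lemma.

Let $B_{p'}$ be the Bayes factor of a single component, based on $p'$ observations. If the component has weight $\varpi$ before the conditioning on $G\neq\delta_0$, then $BF_{p'}\ge\alpha(\varpi B_{p'}-1)$. Here $\varpi\ge(\log n)^{-2}$ for $S_{n,t}$, and $\varpi=(\log n)^{-1+o(1)}$ for $\Pi_{n,1,h}$.

Each $B_{p'}$ is nondecreasing in every $|X_i|$. Thus setting means to zero can only increase $P_\theta(\min_{p'}B_{p'}\le x)$, and we may assume that $\theta_i=0$ for $i>p$. Then $(B_{p'})_{p'\ge p}$ is a nonnegative martingale. Markov's inequality, applied conditionally at the first time it is at most $x$, gives

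$$P_\theta\Big(\min_{p\le p'\le n}B_{p'}\le x\Big)\le2P_\theta(B_n\le2x). \tag{20}$$

Apply Lemma 6.1 with $C_1=2+2\delta+s^2$. In case (a), take $x=(\log n)^{2+2\delta}$ in (20). Markov's inequality then gives (19).

In case (b), set the means outside $\mathcal K$ to zero as well. The resulting vector is regular, with $\|\nu\|^2\ge\{4b-o(1)\}\rho_n$. By Lemma 4.1,

$$Z:=\int_{\mathbb R}(e^{af}-1)\ge\{4b-o(1)\}\kappa a^2\rho_n .$$

By (5) and the Gaussian decay of $f$ outside $\mathcal K$, the complement of $[2\Lambda,T/2-2\Lambda]$ contributes at most $\Lambda T^{o(1)}=o(\rho_n)$ to $Z$. Inside that interval, the points not covered by the $I_j$ have residues in $((h-1)\Delta,h\Delta)$ modulo $\Lambda+\Delta$. These sets are disjoint for different $h$, so for some $h$ they contribute at most $Z/\lfloor\lambda\rfloor$. For this $h$ and $\gamma=1$, (3) gives $D\ge\{2b-o(1)\}\lambda^2$.

Take $x=(\log n)^{1+2\delta}$, and use Theorem 4.1 with $\beta=-s$:

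$$P_\theta(B_n\le2x)\le P_\theta(\Omega^c)+(2ex)^sE_\theta\tilde B^{-s}\le(\log n)^{s(1+2\delta)-2bs+s(s+1)+o(1)}.$$

The exponent is $-s^2+o(1)$. Together with (20), this proves (19). □

### 6.3 Inconsistency Theorem

Let $Q_{n,\gamma}$ be the marginal law of $X_1,\dots,X_n$ under $\Pi_{n,\gamma,1}$, and write $B^{(\gamma)}=dQ_{n,\gamma}/dP_0$.

**Lemma 6.2** *Fix $\gamma,\delta>0$. As $n\to\infty$, the following hold.*

*(a) With $\Pi_{n,\gamma,1}$-probability at least $1-(\log n)^{-2}$, the vector $(\theta_1,\dots,\theta_n)$ is regular with $C_0=1$, and $\|\nu\|^2\ge\{4\gamma-o(1)\}\rho_n$.*

*(b) $E_0(B^{(\gamma)})^2\le2(\log n)^{2\gamma^2}$.*

*(c) $Q_{n,\gamma}\{B^{(\gamma)}>(\log n)^{\gamma^2+\delta}\}\to0$.*

*(d) $E_0\min(1,B^{(\gamma)})\ge\frac12(\log n)^{-\gamma^2/4-2\delta}$.*

**Proof:** (a) Count the active intervals whose point is at least $\Delta$ from both endpoints. This count is binomial, with mean $\{1+o(1)\}\eta_\gamma T/2\asymp\lambda\sqrt T$. By Chernoff's bound it is at least $1-T^{-1/8}$ times its mean, except with probability $\exp(-T^{1/4})$.

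Given the points, the number of $i$ with $|\theta_i|=t$ is binomial with mean $naw_t\ge n^{1/4}$. By Chebyshev's inequality, $\nu\{t\}=a\{1+O(n^{-1/16})\}$ at all the points, except with probability $Tn^{-1/8}$. Since the points are $\Delta$ apart, $\theta$ is then regular, and

$$\|\nu\|^2\ge\{1-o(1)\}\frac T2\eta_\gamma a^2,\qquad \int_{\cup_jI_j}(e^{af}-1)\ge\{1-o(1)\}\frac T2\eta_\gamma\Psi(a^2). \tag{21}$$

The first bound and (3) give (a).

(b) For independent sets $\mathcal S,\mathcal S'$ of points, (7) gives

$$E_0(B^{(\gamma)})^2\le E\exp\Big\{a^2\sum_{s\in\mathcal S,\,t\in\mathcal S'}k(s-t)\Big\}\le e^{a^2T^2\varepsilon}\{1+q^2\Psi(a^2)/\Lambda\}^J .$$

Now use $J\Lambda\le T/2$ and (3).

(c) Fix $0<s<\min(1,\delta/\gamma^2)$. By (a) and Theorem 4.1, $Q_{n,\gamma}(\Omega^c)\to0$. The part of the event that lies in $\Omega$ has probability at most

$$(\log n)^{-s(\gamma^2+\delta)}e^{1+s}E_0\tilde B^{1+s}\le(\log n)^{s^2\gamma^2-s\delta+o(1)}\to0,$$

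by (6) at $\theta=0$.

(d) Draw $\theta$ from $\Pi_{n,\gamma/2,1}$. By (21) and (3), with probability tending to one it is regular and the drift for $B^{(\gamma)}$ satisfies $D\ge\{\gamma^2-o(1)\}\lambda^2$. With $s$ as in (c), Theorem 4.1 for $\beta=-s$ gives

$$Q_{n,\gamma/2}\{B^{(\gamma)}<(\log n)^{-\delta}\}\le o(1)+(\log n)^{s^2\gamma^2-s\delta+o(1)}\to0.$$

Combine this with (c) for $\gamma/2$. On an event of $Q_{n,\gamma/2}$-probability tending to one,

$$\min(1,B^{(\gamma)})\ge(\log n)^{-\gamma^2/4-2\delta}B^{(\gamma/2)} .$$

Integrating over that event with respect to $P_0$ proves (d). □

We shall use Lévy's extension of the Borel–Cantelli lemma: if $(\mathcal F_m)$ is a filtration and $\mathcal A_m\in\mathcal F_m$, then almost surely $\mathcal A_m$ occurs infinitely often if and only if $\sum_mP(\mathcal A_m\mid\mathcal F_{m-1})=\infty$.

**Proof of Theorem 3.2.** Take $b=1$ for (i) and $b=2$ for (ii).

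*Part I: A random sequence of means.* Let $p_m=\lfloor\exp(m\log^2m)\rfloor$. Block $m$ consists of the indices in $(p_{m-1},p_m]$. Its length $n$ satisfies $m\le\log n=m^{1+o(1)}$. For each fixed $\gamma<b$, Lemma 6.2 gives the following for large $m$.

1. With probability at least $1-m^{-2}$, a block drawn from $\Pi_{n,\gamma,1}$ is regular with $C_0=1$, and $\|\nu\|^2\ge\{4\gamma-o(1)\}\rho_n$.
2. $E_0(B^{(\gamma)})^2\le m^9$.
3. If $b=1$, then $Q_{n,\gamma}\{B^{(\gamma)}>m/\log m\}\to0$. If $b=2$, then $E_0\min(1,B^{(\gamma)})\ge2/m$.

By a diagonal argument, these statements remain true for some sequence $\gamma=\gamma_m$ that increases slowly to $b$.

Set $\theta_i=0$ for $i\le p_{m_0}$, where $m_0$ is large. For $m>m_0$ draw the blocks independently from $\Pi_{n,\gamma_m,1}$. Let $Q$ be the resulting law of the observations, and let $\mathcal F_m=\sigma(X_1,\dots,X_{p_m})$. Let $R_m$ be the law on $\mathbb R^{p_m}$ under which the first $p_{m-1}$ coordinates are null and block $m$ independently has law $Q_{n,\gamma_m}$.

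*Part II: Symmetric events hardly depend on earlier blocks.* Let $\mathcal A\subset\mathbb R^{p_m}$ be invariant under permutations of the coordinates. For $y\in\mathbb R^{p_{m-1}}$ put

$$F_{\mathcal A}(y)=Q_{n,\gamma_m}\{x:(y,x)\in\mathcal A\}.$$

This symmetric function is a version of $Q(\mathcal A\mid\mathcal F_{m-1})$, and its null mean is $R_m(\mathcal A)$. We claim that

$$E_0|F_{\mathcal A}-R_m(\mathcal A)|\le d_m:=CT(p_{m-1}/p_m)^{1/2}. \tag{22}$$

Note that $d_m$ tends to zero faster than every power of $m$.

To prove (22), condition on the distribution $G$ drawn for block $m$. Suppose first that all $p_m$ observations are iid from the corresponding mixture. Take $\lfloor p_m/p_{m-1}\rfloor$ disjoint groups of $p_{m-1}$ coordinates. The centered conditional probabilities of $\mathcal A$ given these groups are projections of $1_{\mathcal A}$ onto orthogonal subspaces, and by symmetry they have equal variances. By Bessel's inequality, each variance is at most $1/\lfloor p_m/p_{m-1}\rfloor$.

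By (7), the chi-square divergence of the mixture from $N(0,1)$ is at most $a^2T^2/n$. Making the first $p_{m-1}$ observations null thus changes their law by at most $aT(p_{m-1}/n)^{1/2}$ in total variation. Averaging over $G$ shows that $F_{\mathcal A}$ is within $CT(p_{m-1}/p_m)^{1/2}$ of a constant in $L^1(P_0)$, which gives (22). The same argument with $G=\delta_0$ gives

$$E_0|P_0(\mathcal A\mid\mathcal F_{m-1})-P_0(\mathcal A)|\le d_m. \tag{23}$$

We now transfer (22) from $P_0$ to $Q$. Define

$$e_m=\sup_{\mathcal A}Q\{|F_{\mathcal A}-R_m(\mathcal A)|>m^{-2}\},$$

where the supremum is over symmetric events. The event in braces, say $\mathcal A'$, is itself a symmetric event in $\mathbb R^{p_{m-1}}$, and $P_0(\mathcal A')\le m^2d_m$. Since $Q=P_0$ on $\mathcal F_{m_0}$, this bounds $e_{m_0+1}$. For larger $m$, the definition of $e_{m-1}$, property 2 and the Cauchy–Schwarz inequality give

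$$Q(\mathcal A')\le R_{m-1}(\mathcal A')+(m-1)^{-2}+e_{m-1}\le(m^{11}d_m)^{1/2}+(m-1)^{-2}+e_{m-1}.$$

The increments are summable, so we can choose $m_0$ such that

$$e_m\le\tfrac1{10}\quad\text{for all }m>m_0. \tag{24}$$

*Part III: Failure of the Bayes factor.* The events $\mathcal A_m=\{BF_{p_m}\ge1\}$ are symmetric because the prior is exchangeable. Under $P_0$, $BF_p$ is a nonnegative martingale tending to zero in probability, and hence almost surely. Lévy's lemma and (23) therefore give

$$\sum_mP_0(\mathcal A_m)<\infty. \tag{25}$$

Suppose that $b=1$. By (25), $P_0(\mathcal A_m)\le1/m$ for infinitely many $m$. Along these $m$, property 3 gives $R_m(\mathcal A_m)\le1/\log m+o(1)$. By (24), $\liminf Q(\mathcal A_m)\le\frac1{10}$. Fatou's lemma and Markov's inequality then show that, with probability at least $\frac45$, the random sequence $\theta$ satisfies

$$\liminf_mP_\theta(\mathcal A_m)<\tfrac12. \tag{26}$$

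Suppose that $b=2$. Property 3 gives $R_m(\mathcal A_m^c)+P_0(\mathcal A_m)\ge2/m$. Let $\chi_m$ be the indicator of $|F_{\mathcal A_m}-R_m(\mathcal A_m)|\le m^{-2}$. Then

$$Q(\mathcal A_m^c\mid\mathcal F_{m-1})\ge\chi_m/m-P_0(\mathcal A_m).$$

The weighted averages $\sum_{m_0<m\le M}m^{-1}\chi_m\big/\sum_{m_0<m\le M}m^{-1}$ lie in $[0,1]$, and by (24) they have mean at least $\frac9{10}$. They tend to zero on the event $\{\sum\chi_m/m<\infty\}$, so that event has probability at most $\frac1{10}$. By (25) and Lévy's lemma, $\mathcal A_m^c$ occurs infinitely often with $Q$-probability at least $\frac9{10}$. Hence, with probability at least $\frac45$, the sequence $\theta$ satisfies

$$P_\theta(\mathcal A_m\text{ for all large }m)<\tfrac12. \tag{27}$$

*Part IV: The signal in every dimension.* Almost surely, all but finitely many blocks satisfy the conclusion of property 1. Fix such a sequence that also satisfies (26) if $b=1$, or (27) if $b=2$. Rearrange each block so that its nonzero entries come first. By symmetry, this leaves the joint law of the $BF_{p_m}$ unchanged. It remains to show that $\xi\ge b$.

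Suppose that a regular vector of length $n$ is padded with zeros to length $p\sim n$. On $\{V\le\varepsilon\}$ we have $|A|\le T^2\varepsilon\to0$. By (7), (9) and (10),

$$H_p\ge\{\tfrac14-o(1)\}\,nE_0[A^2;V\le\varepsilon]\ge\{\tfrac14-o(1)\}\|\nu\|^2-o(1). \tag{28}$$

Now let $p_{m-1}\le p<p_m$. There are three possibilities.

If $p-p_{m-1}\le p^{3/4}$, set all entries outside block $m-1$ to zero. Lemma 2.1, property 1 and (28) give $H_p\ge\{b-o(1)\}\rho_p$. In particular, this bound holds at the end of every block.

If all the nonzero entries of block $m$ have indices at most $p$, then Lemma 2.1 gives $H_p\ge H_{p_m}\ge\{b-o(1)\}\rho_p$.

Otherwise, more than $p^{3/4}$ of the first $p$ means exceed one in magnitude. The average probability of $\{|X|>1\}$ then exceeds its null value by at least $cp^{-1/4}$. Since the Hellinger distance dominates the total variation distance, $H_p\ge c\sqrt p$.

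Thus $\xi\ge b$. For $b=1$, (26) excludes consistency. For $b=2$, (27) excludes strong consistency. □
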